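# A Logarithmic Barrier for Sampling per Mode in Switching Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sampling per mode algorithm protects the rare modes of a switching diffusion by resampling each mode separately. It does so only at the hitting times of levels common to all modes. We show that this restriction can cancel the benefit of the method, whatever the levels. In our example, a Brownian motion has to exceed $L$ at time $L$, while an independent cascade of $m$ switches, each of probability $q\le 1/2$, has to be completed. Put $\varepsilon=q^m$. When $\log L\ll\log(1/\varepsilon)\ll L$, the relative asymptotic variance, minimized over all space–time levels and all allocations of particles, is $\varepsilon^{-1+o(1)}$, as for the classical algorithm. For large $L$ and a budget of $K$ excursions, with $(Lm/q)^{16}\le K\le\min(\varepsilon^{-1/3},e^{\sqrt L})$, the smallest mean relative error is of exact order $1/\log K$. This minimum is over all levels and all allocations that give the initial mode more particles than there are levels. Mode-dependent levels achieve the rate $K^{-1/2}$, with a constant polynomial in $L$, $m$ and $1/q$.

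**Key-words:** rare event simulation, switching diffusion, multilevel splitting, importance function, lower bound.

## 1 Introduction

Multilevel splitting estimates a small probability by resampling a population of trajectories at the hitting times of nested sets, called levels. For a switching diffusion, resampling tends to remove the particles in improbable modes, although these modes may be the ones that lead to the rare event. Krystul [9] therefore proposed to keep a prescribed number of particles in every visited mode. Krystul, Le Gland and Lezaud [10] proved a law of large numbers and a central limit theorem for this sampling per mode algorithm. They compared its asymptotic variance with that of the classical algorithm [2], and raised the question of its optimal tuning.

The levels in [10] are cylinders $D_k\times\mathbb M$, where $\mathbb M$ is the set of modes and $D_k$ is an arbitrary closed set in space–time. The levels are thus in charge of the rarity of the continuous component, and the stratification is in charge of the rarity of the modes. Our purpose is to find how far tuning can take this division of labour.

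It has long been known that a given choice of levels can be inefficient [6]. When levels may depend on the whole state, good choices come from subsolutions [5] or from the conditional probability of the rare event [11]. Rare switches have also been treated by changing the simulation itself, through importance sampling [9], marginalization of the mode [8], or a modified propagation step for piecewise deterministic processes [4]. Golowich et al. [7] give finite-sample bounds for particle methods, and a lower bound for myopic methods guided by a given imperfect value function. We know of no earlier bound showing that sampling per mode is inefficient on one model for all choices of levels at once.

We prove such bounds in a case that looks favourable to cylinders, since the diffusion is independent of the mode. The model has a horizon $L$ and a cascade of $m$ switches, which is completed with probability $\varepsilon=q^m$. For $\log L\ll\log(1/\varepsilon)\ll L$, the best relative asymptotic variance is $\varepsilon^{-1+o(1)}$ (Theorem 3.2). This is also what crude Monte Carlo pays for the cascade alone. Our main result concerns a finite budget of $K$ excursions, with $L$ large, $(Lm/q)^{16}\le K\le\min(\varepsilon^{-1/3},e^{\sqrt L})$, and more particles in the initial mode than levels. The best mean relative error is then of exact order $1/\log K$ (Theorems 3.5 and 3.6).

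The reason is a conflict between the two tasks. To select on the position, the levels must sometimes leave a trajectory without a new level for a unit of time. A cascade that falls in such a stall receives no help from resampling. Stalls can be made rare, but only by selecting so seldom that exponentially many particles are needed to follow the diffusion.

Section 2 describes the model and the algorithm, and locates the stalls of an arbitrary importance function. Section 3 proves the two lower bounds and constructs levels attaining the logarithmic rate. Section 4 discusses the scope of the results.

## 2 Multilevel splitting for a cascade of switches

### 2.1 Formulation

The parameters are two integers $L$ and $m\ge1$, and a number $q\in(0,1/2]$. We set $\varepsilon=q^m$ and $\lambda=\log(1/\varepsilon)$. Throughout, $L$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants, which may change from line to line.

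Let $Z=(X,\theta)$, where $X$ is a standard real Brownian motion started at $0$. The mode $\theta$ is an independent Markov chain on $\mathbb M=\{0,1,\dots,m+1,\mathsf s\}$, started at $0$, with rates

$$0\to1:\ \frac1L,\qquad j\to j+1:\ 2mq,\qquad j\to\mathsf s:\ 2m(1-q)\qquad(1\le j\le m).$$

The safe mode $\mathsf s$ and the failed mode $\mathsf f=m+1$ are absorbing. One may think of an alarm followed by $m$ layers of protection. The rare event and its probability are

$$\mathcal R=\{\theta_{L-1}=\mathsf f,\ X_L\ge L\},\qquad p=\mathbb P(\mathcal R).$$

Let $T=L$ if $\theta_{L-1}=\mathsf f$, and $T=L-1$ otherwise. A *system of levels* is any finite sequence of closed sets

$$[0,L]\times\mathbb R=D_0\supset D_1\supset\dots\supset D_n=\{L\}\times[L,\infty).$$

With $T_k=\inf\{t:(t,X_t)\in D_k\}$, we have $\mathcal R=\{T_n\le T\}$. This is the setting of [10], with continuous component $(t,X_t)$ and stopping time $T$.

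Let $S$ be the exit time from mode $0$, and $S+\tau$ the absorption time. The chain is absorbed in $\mathsf f$ with probability $\varepsilon$. Given this event, $S$ and the $m$ following holding times are independent exponential variables, of rates $1/L$ and $2m$ respectively. Then $\tau$ has mean $1/2$, so that $\tau\le3/4$ with conditional probability at least $1/3$. In particular,

$$\varepsilon/10\le\mathbb P(\theta_{L-1}=\mathsf f)\le\varepsilon. \tag{2.1}$$

Let $\chi(j)$ be the probability of absorption in $\mathsf f$ from mode $j$. The process $\chi(\theta_t)$ is a martingale of mean $\varepsilon$, and one switch multiplies it by at most $1/q$. With $(\mathcal F_t)$ the filtration of $Z$, set

$$u_t=\mathbb P(\mathcal R\mid\mathcal F_t),\qquad v(t,x)=\mathbb P(X_L\ge L\mid X_t=x),\qquad U(t,x)=x-t/2,$$

and write $U_t=U(t,X_t)$. The martingale $e^{U_t}$ defines a law $\mathbb Q$ under which $X$ has drift $1$. If $g_s$ is the centred Gaussian density of variance $s$, this change of measure gives, for $t<L$,

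$$v(t,x)=e^{U(t,x)-L/2}\int_0^\infty e^{-y}g_{L-t}(y-x+t)\,dy .$$

Consequently,

$$u_t\le\chi(\theta_t)\,v(t,X_t),\qquad v\le e^{U-L/2},\qquad p\asymp\varepsilon\, v(0,0)\asymp\varepsilon L^{-1/2}e^{-L/2}. \tag{2.2}$$

On $\sigma(X_s,s\le t)$, the density of $\mathbb P(\cdot\mid\mathcal R)$ with respect to $\mathbb Q$ is $\zeta(t,X_t)$, where $\zeta=e^{-U}v/v(0,0)$. Bounding $g_{L-t}$ by its maximum, or keeping only $y\in[0,1]$ in the integral, we get

$$\zeta(t,x)\le C\sqrt{\frac{L}{L-t}},\qquad\text{and}\qquad\zeta(t,x)\ge c\,e^{-C(x-t)^2/L}\quad\text{if }t\le 3L/4. \tag{2.3}$$

### 2.2 Interacting particle system approximations

We write the algorithm of [10] with unnormalized weights. A particle $\xi$ of the $k$-th generation $\Xi_k$ is a path stopped at $T_k\wedge T$, and has a weight $\beta(\xi)$. Generation $0$ is the initial state, with weight $1$. Let $\mu_k^j$ be the weighted empirical measure of the particles of $\Xi_k$ that satisfy

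$$E_k^j=\{T_k\le T,\ \theta_{T_k}=j\}.$$

For each $j$ with $\mu_{k-1}^j\neq0$, we draw $N_k^j\ge1$ independent parents from $\mu_{k-1}^j/\mu_{k-1}^j(1)$ and extend them independently up to $T_k\wedge T$. These particles form the *class* $j$ of $\Xi_k$, and each has weight $\mu_{k-1}^j(1)/N_k^j$. The estimate is $\widehat p=\sum_j\mu_n^j(1)$.

In [10], $N_k^j$ does not depend on $k$. We allow it to depend on $k$ and on the earlier generations. The algorithm has *budget* $K$ if generations $1,\dots,n$ never contain more than $K$ particles in total.

Put $\Gamma_k^j=\mathbb P(E_k^j)$ and $\bar u_k^j=\mathbb P(\mathcal R\mid E_k^j)$. For proportions $\rho_k^j\in(0,1]$, define

$$W=\sum_{k=1}^n\sum_{j}\frac{\Gamma_{k-1}^j}{\rho_k^j}\,\mathbb E\big[(u_{T_k\wedge T}-\bar u_{k-1}^j)^2;\,E_{k-1}^j\big], \tag{2.4}$$

omitting the terms with $\Gamma_{k-1}^j=0$. For $N_k^j=\rho^jN$, this is the asymptotic variance of $\sqrt N(\widehat p-p)$ given by [10, Theorem 3.7]. The classical algorithm has a single class, and its asymptotic variance $V$ is the corresponding expression with $\rho=1$. The proportional allocation $\rho_k^j=\Gamma_{k-1}^j/\mathbb P(T_{k-1}\le T)$ gives $W\le V$, by the law of total variance (see [10, Remark 3.8]).

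We shall use two known tools. The first is the spine construction of [12], in the form of the conditional particle system of [1]. Under a law $\widetilde{\mathbb P}$, draw a path $Z$ with its original distribution, and let $Z^{(k)}$ be this path stopped at $T_k\wedge T$. Then run the algorithm with one modification: as long as $T_{k-1}\le T$, one particle of class $\theta_{T_{k-1}}$ in $\Xi_k$ is set equal to $Z^{(k)}$. We call $Z$ the *spine*, and put $\mathbb P^*=\widetilde{\mathbb P}(\cdot\mid\mathcal R)$. Under $\mathbb P^*$, the two components of the spine remain independent.

**Lemma 2.1** *For $1\le k\le n$ and any measurable $F\ge0$,*

$$\mathbb E\sum_{\xi\in\Xi_k}\beta(\xi)F(\Xi_0,\dots,\Xi_k,\xi)=\widetilde{\mathbb E}\big[F(\Xi_0,\dots,\Xi_k,Z^{(k)});\,T_{k-1}\le T\big].$$

*In particular, $\mathbb E[\widehat p;\Omega]=p\,\mathbb P^*(\Omega)$ for every event $\Omega$ of the particle system.*

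*Proof.* Condition on the generations before $k$. By exchangeability, the sum over class $j$ has the same expectation as $\mu_{k-1}^j(1)$ times $F$ evaluated at one particle of that class. This factor cancels the normalization in the law of its parent. The conditional expectation is therefore $\sum\beta(\xi')\widetilde F(\xi')$, summed over the surviving $\xi'\in\Xi_{k-1}$. Here $\widetilde F(\xi')$ is the mean of $F$ when the distinguished particle extends $\xi'$ and the others are drawn as usual. Induction on $k$ proves the formula. The last assertion is the case $k=n$. ∎

The second tool is a first-moment version of the martingale decomposition of [10]. A bound of the same type is given in [7, Theorem 3.2].

**Lemma 2.2** *Let the $N_k^j$ be deterministic. Let $\mathcal R'\subset\mathcal R$ belong to $\mathcal F_L$, and put $f_k=\mathbb P(\mathcal R'\mid\mathcal F_{T_k\wedge T})$. Then*

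$$\mathbb E|\widehat p-p|\le2\,\mathbb P(\mathcal R\setminus\mathcal R')+\sum_{k,j}\Big(\frac{\Gamma_{k-1}^j\,\mathbb E[f_k^2;E_{k-1}^j]}{N_k^j}\Big)^{1/2}.$$

*The same bound holds for the classical algorithm, with a single class, and for levels depending on the mode.*

*Proof.* The martingale $\sum_{\xi\in\Xi_k}\beta(\xi)f_k(\xi)$ starts at $\mathbb P(\mathcal R')$. It ends at a variable $\widehat p\,'\le\widehat p$ with $\mathbb E(\widehat p-\widehat p\,')=\mathbb P(\mathcal R\setminus\mathcal R')$. Let $\mathcal M_k$ be the extension kernel. The contribution of class $j$ to the $k$-th increment is conditionally centred, with conditional variance at most $\mu_{k-1}^j(1)\,\mu_{k-1}^j(\mathcal M_kf_k^2)/N_k^j$. Its mean absolute value is at most the mean of the square root of this quantity. We conclude by the Cauchy–Schwarz inequality and Lemma 2.1. ∎

The lower bounds are to be compared with the following two benchmarks.

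**Proposition 2.3** *(a) There is a system of levels for which $V/p^2\le CL^{3/2}/\varepsilon$.*

*(b) There are mode-dependent levels for which the classical algorithm, with any budget $K\ge L+\lambda$, satisfies*

$$\frac V{p^2}\le\frac{C(L+\lambda)^{3/2}}{q},\qquad \mathbb E\Big|\frac{\widehat p}p-1\Big|\le\frac{C(L+\lambda)^2}{\sqrt{qK}}.$$

*Proof.* Put $a_k=\mathbb P(T_{k-1}\le T)\,\mathbb E[u_{T_k\wedge T}^2]$, so that $V\le\sum_ka_k$. Recall that $\mathbb E\,u_{T_k\wedge T}=p$.

For (a), take $D_k=\{U\ge k\}$ for $1\le k<n=\lceil L/2\rceil$. The maximal inequality gives $\mathbb P(T_{k-1}\le T)\le e^{1-k}$, and (2.2) gives $u_{T_k\wedge T}\le e^{k-L/2}$. Hence $a_k\le C\sqrt L\,p^2/\varepsilon$.

For (b), use the martingale $\psi_t=e^{U_t}\chi(\theta_t)/\varepsilon$. Take the levels $\{\psi\ge e^k\}$ for $1\le k<n=\lceil L/2+\lambda\rceil$, followed by the target in mode $\mathsf f$. Again $\mathbb P(T_{k-1}\le T)\le e^{1-k}$, and now $u_{T_k\wedge T}\le\varepsilon e^{k-L/2}/q$. Hence $a_k\le C\sqrt L\,p^2/q$. The error bound follows from Lemma 2.2 with $\mathcal R'=\mathcal R$ and $\lfloor K/n\rfloor$ particles per generation. ∎

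### 2.3 Stalls of the importance function

Fix a system of levels, and define

$$h(t,x)=\max\{k:(t,x)\in D_k\},\qquad h_I=\max_{t\in I}h(t,X_t),\qquad \ell_t=h_{[0,t]}.$$

Thus $\ell_t\ge k$ if and only if $T_k\le t$. For an integer $0\le i\le L-8$, let

$$\sigma_i=\inf\{t\ge i+1:\ \ell_t=\ell_{t-1}\},\qquad \Sigma_i=\{\sigma_i\le i+7\}.$$

On $\Sigma_i$ the path *stalls*: it reaches no new level during $(\sigma_i-1,\sigma_i]$.

The function $h$ may be very irregular, so we replace it by a quantile. For $z=(t,x)$ with $t\le L-2$, let $\mathbb P_z$ be the law of Brownian motion started from $x$ at time $t$, and set

$$H(z)=\max\{k:\ \mathbb P_z(h_{[t+1,t+2]}\ge k)\ge9/10\}.$$

This is a Borel function, and

$$\mathbb P_z\big(h_{[t+1,t+2]}\ge H(z)\big)\ge\tfrac9{10},\qquad \mathbb P_z\big(h_{[t+1,t+2]}\le H(z)\big)\ge\tfrac1{10}. \tag{2.5}$$

Consider a square $[i,i+1)\times[y,y+1)$, with $y\in\mathbb Z$. We call it *bad* if it contains a point $z=(t,x)$ for which there is $z'=(t',x')$ with

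$$2\le t'-t\le4,\qquad|x'-x|\le4,\qquad H(z')<H(z).$$

Finally, let $B_i$ be the event that $\ell_i\ge H(i,X_i)$ or that $(i,X_i)$ lies in a bad square.

**Lemma 2.4** *(a) Let $\Lambda$ be a $1$-Lipschitz function on $[s,s']\subset[0,L-8]$ whose graph meets no bad square. Then $H(t,\Lambda(t))\ge H(s,\Lambda(s))$ for $s+2\le t\le s'$.*

*(b) There are absolute constants $b,c>0$ such that, on $B_i$,*

$$\mathbb P\Big(\Sigma_i,\ \min_{[i,i+7]}X\ge X_i-b\ \Big|\ \mathcal F_i\Big)\ge c.$$

*Proof.* For (a), cut $[s,t]$ into intervals with lengths in $[2,4]$. Along the graph, $H$ does not decrease from one endpoint to the next.

For (b), it suffices to bound $\mathbb P(\Sigma_i\mid\mathcal F_i)$ from below and then take $b$ large. If $\ell_i\ge H(i,X_i)$, then (2.5) gives $\ell_{i+2}=\ell_{i+1}$ with probability at least $1/10$.

Suppose now that $(i,X_i)$ lies in a bad square, with points $z,z'$ as above. If an event $G$ depends only on the path from time $s+1$ onwards, the Cauchy–Schwarz inequality for Gaussian densities gives

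$$\mathbb P_{(s,y')}(G)\ge e^{-(y-y')^2}\,\mathbb P_{(s,y)}(G)^2. \tag{2.6}$$

Consider in succession the events

$$G_0=\{|X_t-x|\le2\},\qquad G_1=\{h_{[t+1,t+2]}\ge H(z),\ |X_{t'}-x|\le4\},\qquad G_2=\{h_{[t'+1,t'+2]}\le H(z')\}.$$

The first has conditional probability at least $1/2$. By (2.5) and Chebyshev's inequality, $\mathbb P_z(G_1)\ge1/2$. Hence (2.6) gives $\mathbb P(G_1\mid\mathcal F_t)\ge e^{-4}/4$ on $G_0$. On $G_1$ we have $|X_{t'}-x'|\le8$, so that $\mathbb P(G_2\mid\mathcal F_{t'})\ge e^{-64}/100$. Finally, $G_1\cap G_2$ implies $\ell_{t'+2}=\ell_{t'+1}$, and $t'+2\le i+7$. ∎

## 3 Behavior under optimal tuning

### 3.1 Asymptotic variance

We first extract from (2.4) the contribution of a single event.

**Lemma 3.1** *Let $\sigma\le L-1$ be a stopping time, let $E\in\mathcal F_\sigma$, and let $g,y>0$. Suppose that on $E$ we have $\theta_{T_{\ell_\sigma}}=0$, $\Gamma^0_{\ell_\sigma}\ge g$ and $u_\sigma\ge y$. Then*

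$$W+p^2\ge g\,y^2\,\mathbb P(E)/4 .$$

*Proof.* Since $y\,\mathbb P(E)\le p$, the claim is clear if $gy<2p$. Otherwise, on $E\cap\{\ell_\sigma=k-1\}$ we have $\bar u_{k-1}^0\le p/g\le y/2$ and $\sigma\le T_k\wedge T$. This event is contained in $E_{k-1}^0$, and on it Jensen's inequality gives

$$\mathbb E\big[(u_{T_k\wedge T}-\bar u^0_{k-1})^2\mid\mathcal F_\sigma\big]\ge y^2/4.$$

It remains to sum over $k$, using $\rho_k^0\le1$. ∎

The mass of mode $0$ is easy to bound. By independence,

$$\Gamma_{k'}^0\ge e^{-1}\,\mathbb P(\ell_{L-1}\ge k)\qquad\text{for all }k'\le k. \tag{3.1}$$

Assume for now that $\lambda\le L/20$, and write $\kappa$ for any factor of the form $c\,e^{-C\lambda^2/L}$. Set $i_0=\lceil L/2\rceil$ and $w=2+\lceil2\lambda\rceil$. For $i_0\le i\le i_0+w$, let

$$F_i=\{i_0\le X_i<i_0+1\},\qquad U_i^\circ=i_0-i/2.$$

The Gaussian density and (2.3) give, for $i\le t\le i+7$ and $x\ge i_0-b$,

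$$\mathbb P(F_i)\ge\kappa L^{-1/2}e^{-U_i^\circ},\qquad v(t,x)\ge\kappa\,v(0,0)\,e^{U_i^\circ}. \tag{3.2}$$

*First case: $\mathbb P(B_i\mid F_i)\ge1/2$ for some such $i$.* Put $\sigma=\sigma_i\wedge(i+7)$ and $G=F_i\cap\Sigma_i\cap\{X_\sigma\ge i_0-b\}$. Lemma 2.4(b) gives $\mathbb P(G)\ge c\,\mathbb P(F_i)$. Let $k$ be an integer median of $\ell_\sigma$ given $G$, and let

$$E=G\cap\{\ell_\sigma\le k\}\cap\{\theta_{\sigma-1}=0,\ \theta_\sigma=\mathsf f\}.$$

The last event occurs if $S\in(\sigma-1,\sigma-3/4]$ and the chain fails with $\tau\le3/4$. Given $X$, it therefore has probability at least $c\varepsilon/L$, and $\mathbb P(E)\ge c\varepsilon\,\mathbb P(G)/L$.

On $E$, the current level was reached no later than $\sigma-1$, hence in mode $0$. Moreover $u_\sigma=v(\sigma,X_\sigma)$, and $\Gamma^0_{\ell_\sigma}\ge\mathbb P(G)/(2e)$ by (3.1). Lemma 3.1 and (3.2) yield

$$W+p^2\ge\kappa\,\frac{\varepsilon\,v(0,0)^2}{L^2}\ge\frac{\kappa\,p^2}{\varepsilon L^2}.$$

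*Second case: $\mathbb P(B_i\mid F_i)<1/2$ for all such $i$.* Then none of the squares $[i,i+1)\times[i_0,i_0+1)$ is bad. Let $k$ be the maximum of $H(i_0,\cdot)$ on $[i_0,i_0+1)$. Lemma 2.4(a), applied to straight segments, shows that $H(i_0+w,\cdot)\ge k$ on the same interval. By (2.5),

$$\mathbb P(\ell_{L-1}\ge k)\ge\tfrac9{10}\,\mathbb P(F_{i_0+w}).$$

Take $\sigma=i_0$ and $E=(F_{i_0}\setminus B_{i_0})\cap\{\theta_{i_0}=0\}$, so that $\mathbb P(E)\ge c\,\mathbb P(F_{i_0})$. On $E$ we have $\ell_\sigma<k$ and $u_\sigma\ge c\varepsilon\,v(i_0,X_{i_0})$. Lemma 3.1, (3.1) and (3.2) now yield

$$W+p^2\ge\frac{\kappa}{L}\,e^{U^\circ_{i_0}-U^\circ_{i_0+w}}\,p^2=\frac\kappa L\,e^{w/2}p^2\ge\frac{\kappa\,p^2}{\varepsilon L}.$$

This proves the lower bound below when $\lambda\le L/20$. For larger $\lambda$ it is trivial once $C\ge20$ and $c\le1$. The matching upper bound is Proposition 2.3(a) with the proportional allocation.

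**Theorem 3.2** *For $L$ large, every system of levels and all proportions $\rho_k^j\in(0,1]$ satisfy*

$$1+\frac W{p^2}\ \ge\ \frac{c}{L^2\,\varepsilon}\,\exp\Big(-\frac{C\log^2(1/\varepsilon)}L\Big).$$

*In particular, if $\log L\ll\log(1/\varepsilon)\ll L$, the infimum of $W/p^2$ over levels and proportions is $\varepsilon^{-1+o(1)}$, and so is the infimum of $V/p^2$ over levels.*

**Remark 3.3** Take $q=1/2$ and $m=\lfloor c_0L\rfloor$, with $c_0$ a small absolute constant. Then $W/p^2\ge p^{-c}$ for every tuning, so sampling per mode cannot be made logarithmically efficient. The mode-dependent levels of Proposition 2.3(b) give $V/p^2\le C\log^{3/2}(1/p)$ on the same model.

### 3.2 Logarithmic lower bound

A large asymptotic variance does not by itself imply a large mean error. With finitely many particles, the weights may also be far below their expectations, so that (3.1) is no longer of use. We shall control the weights along the spine instead, by means of the following inequality.

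**Lemma 3.4** *Let $Y$ be a finite sum of independent $[0,1]$-valued variables, with $\mathbb EY=a>0$. Then $\mathbb E\log(3/4+Y)\ge\log a$.*

*Proof.* We have $\mathbb Ee^{-sY}\le\exp(-a(1-e^{-s}))$ and $\log x=\int_0^\infty(e^{-s}-e^{-xs})\,ds/s$. It therefore suffices to treat a Poisson variable $\Pi$ of mean $a$. Let $F(a)=\mathbb E\log(3/4+\Pi)-\log a$. For $k\ge0$,

$$\log\frac{k+7/4}{k+3/4}\le\frac1{\sqrt{(k+3/4)(k+7/4)}}\le\frac1{k+1},$$

so that $F'(a)\le\mathbb E[1/(\Pi+1)]-1/a<0$. On the other hand, the inequalities $\log x\ge1-1/x$ and

$$\frac1{k+3/4}\le\frac1{k+1}+\frac1{(k+1)(k+2)}$$

give $F(a)\ge-1/a$. Since $F$ decreases, letting $a\to\infty$ shows that $F\ge0$. ∎

Fix any system of levels and any allocation of budget $K$, possibly adaptive. Assume that

$$K_0\le K\le\min(\varepsilon^{-1/3},e^{\sqrt L}),\qquad N_k^0>n\ \text{ whenever }\mu^0_{k-1}\ne0, \tag{3.3}$$

where $K_0$ is a large absolute constant. As in the lower bound for importance sampling of [3], we look for an improbable event that carries a large share of the mean. Precisely, we construct an event $\Omega$ of the particle system with

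$$\mathbb P(\Omega)\le K^{-2},\qquad\mathbb P^*(\Omega)\ge c/\log K. \tag{3.4}$$

Call a *leap* an excursion over $[T_{k-1},T_k\wedge T]$ that starts in mode $0$ and ends in mode $\mathsf f$. Let $\pi$ be the $\mathbb P^*$-probability that the spine makes a leap. In this subsection, $w=\lceil36\log K\rceil\le37\sqrt L$, and $\delta>0$ is a small absolute constant, fixed in Step 2.

Suppose first that $\pi\ge\delta/w$, and let $\Omega$ be the event that some simulated excursion is a leap. An excursion started in mode $0$ is a leap with conditional probability at most $\varepsilon$. Hence $\mathbb P(\Omega)\le K\varepsilon\le K^{-2}$, while $\mathbb P^*(\Omega)\ge\pi$. This proves (3.4).

From now on, $\pi<\delta/w$. We show that the levels then fail to select on the position.

**Step 1: a time window with few stalls.** Let $I$ be the set of $s\in[0,L-7/4]$ such that $\ell_{s+3/4}=\ell_s$. On $\Sigma_i$, the set $I\cap[i,i+7]$ has length at least $1/4$. Thus $|I|\ge\frac1{28}\sum_i1_{\Sigma_i}$.

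Under $\mathbb P^*$, the spine almost surely makes a leap if $S\in I$ and $\tau\le3/4$. Given $X$, this event has probability at least $|I|/(3eL)$. Therefore

$$\sum_i\mathbb P^*(\Sigma_i)\le CL\pi\le C\delta L/w.$$

The interval $[L/4,L/2]$ contains at least $cL/w$ disjoint blocks of $10w+1$ consecutive integers. On one of them, say $\{t_0,\dots,t_0+10w\}$, the sum of the $\mathbb P^*(\Sigma_i)$ is at most $C\delta$.

Let $\alpha\ge1000$. By Lemma 2.4(b) and (2.3), for $i$ in this block,

$$\mathbb P^*(\Sigma_i)=\frac{\mathbb E[v(i+7,X_{i+7});\Sigma_i]}{v(0,0)}\ge c_\alpha\,\mathbb E\big[e^{U_i};\,B_i,\ |X_i-i|\le\alpha\sqrt L\big].$$

It follows that

$$\sum_{i=t_0}^{t_0+10w}\mathbb Q\big(B_i,\ |X_i-i|\le\alpha\sqrt L\big)\le C_\alpha\delta. \tag{3.5}$$

Under $\mathbb Q$, the density of $X_i$ is at least $c_\alpha/\sqrt L$ within distance $\alpha\sqrt L$ of $i$. So at most $C_\alpha\delta\sqrt L$ of the squares with $i$ in the block and $|y-i|\le\alpha\sqrt L-1$ are bad.

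**Step 2: a barrier ahead of the spine.** Put $t_1=t_0+w$, and consider the tent

$$\Lambda(t)=X_{t_1}+3w-|t-t_1-3w|,\qquad t_1\le t\le t_1+9w.$$

Let $\mathcal G$ be the event that the spine satisfies:

1. $\theta_{t_1}=0$;
2. $|X_t-X_{t_1}|\le2w$ for $t_0\le t\le t_1$, and $U_{t_1}-U_{t_0}\ge w/4$;
3. $\ell_{t_1}<H(t_1,X_{t_1})$, and the graph of $\Lambda$ meets no bad square.

Under $\mathbb Q$, condition 2 fails with probability at most $2e^{-w/32}$. Outside an event of probability at most $2/\alpha^2$, we have $|X_{t_1}-t_1|\le\alpha\sqrt L/2$, and then the tent meets only squares in the region of Step 1. It meets a given square only if $X_{t_1}$ lies in a certain interval of length $2$, which has probability at most $C/\sqrt L$. Using also the term $i=t_1$ of (3.5), and then the upper bound in (2.3), we obtain

$$\mathbb P^*(\text{condition 2 or 3 fails})\le C\big(e^{-w/32}+\alpha^{-2}+C_\alpha\delta\big).$$

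We choose $\alpha$ large, then $\delta$ small and $K_0$ large, so that this is at most $1/2$. Condition 1 is independent of the other two. Its $\mathbb P^*$-probability is at least $\frac13\mathbb P(L/2<S\le L-2)\ge1/20$. Thus

$$\mathbb P^*(\mathcal G)\ge1/40. \tag{3.6}$$

Fix a spine in $\mathcal G$, and put $k_0=\ell_{t_0}$ and $k_1=\ell_{t_1}$. Let $\phi(z)$ be the probability that a fresh path, started from $z$ in mode $0$, hits $D_{k_1}$ by time $L-1$ while still in mode $0$. We claim that

$$\phi(t,X_t)\ge3/4\qquad(t_0\le t\le t_1). \tag{3.7}$$

With probability at least $1-2e^{-w/20}$, the fresh path stays at distance less than $w$ from its starting position until time $t_0+10w$. By condition 2, it is then below the tent at time $t_1+3w$ and above it at time $t_1+9w$. At its first meeting with this part of the tent, $H>k_1$, by condition 3 and Lemma 2.4(a). The strong Markov property, (2.5) and the independence of the mode give

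$$\phi(t,X_t)\ge\tfrac9{10}\,(1-2e^{-w/20})\,e^{-(10w+2)/L}.$$

This proves (3.7), since $K_0$ and $L$ are large.

**Step 3: the weights cannot fall much.** We work conditionally on the same spine. Let $\Phi_k=\mu_k^0(\phi)$, where $\phi$ is evaluated at the terminal points of the particles. Mode $0$ is never re-entered. Hence $\mu_k^0$ charges only particles of class $0$, and $\mu_k^0(1)$ is nonincreasing in $k$.

For $k_0<k\le k_1$, attach to each particle of class $0$ in $\Xi_k$ the score $\phi(T_k,X_{T_k})1_{E_k^0}\in[0,1]$. The spine has $T_k\in(t_0,t_1]$, so its score is at least $3/4$ by (3.7). Given the earlier generations, the other $N_k^0-1$ scores are independent. Their mean is $\Phi_{k-1}/\mu_{k-1}^0(1)$, by the strong Markov property and the inclusion $D_{k_1}\subset D_k$.

Now $\Phi_k$ is the sum of the scores multiplied by $\mu_{k-1}^0(1)/N_k^0$. If $k_0<k_1$, the spine alone gives $\Phi_{k_0+1}\ge3\mu_{k_0}^0(1)/(4K)$. For $k_0+2\le k\le k_1$, Lemma 3.4 and (3.3) give

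$$\mathbb E^*[\log\Phi_k\mid Z,\Xi_0,\dots,\Xi_{k-1}]\ge\log\Phi_{k-1}+\log\Big(1-\frac1{N_k^0}\Big)\ge\log\Phi_{k-1}-\frac1n.$$

Since $\Phi_{k_1}\le\mu_{k_1}^0(1)$, we deduce that

$$\mathbb E^*\Big[\log\frac{\mu_{k_0}^0(1)}{\mu_{k_1}^0(1)}\ \Big|\ Z\Big]\le\log\frac{4K}3+1\le2\log K.$$

This also holds trivially when $k_0=k_1$. The logarithm on the left is nonnegative, so it is at most $4\log K$ with conditional probability at least $1/2$.

Say that a particle of $\Xi_k$ *covers* a time $t\le L-1$ if $T_{k-1}\le t<T_k$ on its path. Let $\beta_t^*$ be the weight of the particle of the spine that covers $t$. On $\mathcal G$, we have $\beta_{t_0}^*\le\mu_{k_0}^0(1)$ and $\beta_{t_1}^*\ge\mu_{k_1}^0(1)/K$. With (3.6), this gives

$$\mathbb P^*\big(\mathcal G,\ \beta_{t_1}^*\ge K^{-5}\beta_{t_0}^*\big)\ge1/80. \tag{3.8}$$

**Step 4: an improbable particle.** The weight $\beta_{t_0}^*$ depends on the spine only through its path up to $t_0$. By Lemma 2.1, $\widetilde{\mathbb E}[1/\beta_{t_0}^*]$ is the expected number of particles covering $t_0$, so it is at most $K$. On $\{\theta_{t_0}=0\}$, (2.2) and (2.3) give $u_{t_0}\le Cp\,e^{U_{t_0}}$. Therefore

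$$\mathbb P^*\big(\theta_{t_0}=0,\ \beta_{t_0}^*e^{U_{t_0}}\le K^{-2}\big)\le C\,\widetilde{\mathbb E}\big[e^{U_{t_0}};\ \beta_{t_0}^*e^{U_{t_0}}\le K^{-2}\big]\le\frac CK.$$

Combine this with (3.8) and condition 2. With $\mathbb P^*$-probability at least $1/80-C/K\ge1/100$,

$$\beta_{t_1}^*e^{U_{t_1}}\ge K^{-7}e^{w/4}\ge K^2.$$

Let $\Omega$ be the event that some particle $\xi$ covering $t_1$ satisfies $\beta(\xi)e^{U_{t_1}(\xi)}\ge K^2$. We have just shown that $\mathbb P^*(\Omega)\ge1/100$. On the other hand, Lemma 2.1 gives

$$\mathbb E\sum_{\xi\text{ covers }t_1}\beta(\xi)e^{U_{t_1}(\xi)}=\mathbb E\,e^{U_{t_1}}=1,$$

so that $\mathbb P(\Omega)\le K^{-2}$. Thus (3.4) holds in both cases.

Finally, let $\bar p$ be the average of at most $K$ independent runs, and let $\Omega'$ be the union of their events $\Omega$. By (3.4) and Lemma 2.1,

$$\mathbb E|\bar p/p-1|\ge\mathbb E[\bar p/p-1;\Omega']\ge c/\log K-1/K.$$

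Enlarging $K_0$ if necessary, we arrive at the following theorem.

**Theorem 3.5** *Let $L$ be large and $K_0\le K\le\min(\varepsilon^{-1/3},e^{\sqrt L})$. Consider any system of $n$ levels and any allocation of budget $K$, possibly adaptive, that gives mode $0$ more than $n$ particles whenever it is occupied. Then there is an event $\Omega$ with*

$$\mathbb P(\Omega)\le K^{-2},\qquad\mathbb E[\widehat p;\Omega]\ge\frac{c\,p}{\log K}.$$

*Consequently,*

$$\mathbb E\Big|\frac{\widehat p}p-1\Big|\ge\frac c{\log K},$$

*and the same error bound holds for the average of up to $K$ independent runs.*

### 3.3 Staircase levels

We now construct levels that attain this rate. They advance with time on a fine grid, and take the position into account only on a coarse grid.

Let $K\ge(Lm/q)^{16}$. In this subsection, put

$$w=\tfrac18\log K,\qquad\Delta=1/\lceil m^2w\rceil,\qquad\nu=L/\Delta+1,\qquad J=\lceil L/(2w)\rceil.$$

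For an offset $o\in[0,w)$, let $y_i=iw-o$. The *band* $\iota(t,x)$ of a point is the number of indices $1\le i\le J$ such that $U(t,x)\ge y_i$. Define

$$h(t,x)=\nu\,\iota(t,x)+\lfloor t/\Delta\rfloor$$

outside the target, and $h=n:=\nu(J+1)$ on the target. This function is upper semicontinuous, so the sets $D_k=\{h\ge k\}$ form a system of levels.

Let $M=m+3$ be the number of modes, and take $N_k^j=\lfloor K/(nM)\rfloor$. Since $n\le CL^2m^2\log K$, these numbers exceed $n$.

We apply Lemma 2.2, with $\mathcal R'$ the part of $\mathcal R$ on which every interval $(T_{k-1},T_k]$ contains at most one switch. A path of $\mathcal R$ belongs to $\mathcal R'$ if both of the following hold:

- (a) the $m$ holding times of the cascade exceed $\Delta$;
- (b) no $y_i$ lies in $\mathcal I=[\min_{[S,S+\tau]}U,\ \max_{[0,S+\tau]}U]$.

Indeed, under (b) the band is constant during the cascade and equals its running maximum. Every multiple of $\Delta$ in $[S,S+\tau]$ is then one of the times $T_k$, and by (a) these times separate the switches.

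By (2.1), condition (a) fails with $\mathbb P^*$-probability at most $20m^2\Delta\le20/w$. For a uniformly chosen offset, condition (b) fails with probability at most $\mathbb E^*|\mathcal I|/w$.

Under $\mathbb Q$, the process $U$ has drift $1/2$. By time reversal, $\max_{[0,s]}U-U_s$ has mean at most $1$ for every $s$. For fixed $S$ and $\tau$, the $\mathbb Q$-mean of $|\mathcal I|$ is therefore at most $C(1+\tau)$. Using (2.1) and (2.3), we obtain

$$\mathbb E^*|\mathcal I|\le C\,\mathbb E\Big[(1+\tau)\int_0^{(L-\tau)_+}\sqrt{\frac L{L-s-\tau}}\ \frac{ds}L\ \Big|\ \theta_\infty=\mathsf f\Big]\le C.$$

Hence there is a deterministic offset for which

$$\mathbb P(\mathcal R\setminus\mathcal R')\le Cp/w. \tag{3.9}$$

It remains to bound the sum in Lemma 2.2. Fix $k$, and let $i=\lfloor(k-1)/\nu\rfloor$. A path that reaches $D_{k-1}$ has $\sup U\ge\min(y_i,L/2)\ge y_i-w$. By independence and the maximal inequality,

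$$\Gamma_{k-1}^j\,\chi(j)\le\varepsilon\,\mathbb P(T_{k-1}\le L)\le\varepsilon\,e^{w-y_i}.$$

Next, $v(T_k,X_{T_k})\le e^{y_{i+1}-L/2}$ on $\{T_k\le L\}$. For $i<J$, this follows from (2.2) and continuity, because $D_k\supset\{U\ge y_{i+1}\}$. For $i=J$, it holds because $y_{J+1}\ge L/2$. Moreover, $f_k$ vanishes if the $k$-th excursion contains two switches. On $E_{k-1}^j$ we thus have $f_k\le q^{-1}\chi(j)\,e^{y_{i+1}-L/2}$. Since $\mathbb Ef_k\le p$,

$$\Gamma_{k-1}^j\,\mathbb E[f_k^2;E_{k-1}^j]\le q^{-1}\varepsilon\,e^{2w-L/2}\,p\le Cq^{-1}\sqrt L\,K^{1/4}p^2.$$

The sum in Lemma 2.2, divided by $p$, is therefore at most

$$C(nM)^{3/2}L^{1/4}q^{-1/2}K^{-3/8}\le C(Lm/q)^{9/2}(\log K)^{3/2}K^{-3/8}\le C(\log K)^{3/2}K^{-3/32}.$$

This is at most $C/\log K$. Together with (3.9) and Theorem 3.5, it determines the optimal error.

**Theorem 3.6** *Let $\mathcal E(K)$ be the infimum of $\mathbb E|\widehat p/p-1|$ over all systems of levels and all allocations of budget $K$ that give mode $0$, when occupied, more particles than there are levels. If $L$ is large and*

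$$(Lm/q)^{16}\le K\le\min\big(q^{-m/3},\,e^{\sqrt L}\big),$$

*then*

$$\frac c{\log K}\le\mathcal E(K)\le\frac C{\log K}.$$

*The upper bound is attained with the same number of particles in every mode and at every level.*

**Remark 3.7** For $q=1/2$ and $m=L$, we have $\log(1/p)\asymp L$, and the theorem applies whenever $L^{33}\le K\le e^{\sqrt L}$. Over this whole range, Proposition 2.3(b) gives an error at most $CK^{-2/5}$ with mode-dependent levels.

The barrier does not require a growing number of modes or unbounded rates. For any fixed $m\ge100$ and $q=1/L$, the theorem applies to $L^{33}\le K\le L^{m/3}$ once $L$ is large enough in terms of $m$.

## 4 Conclusion

We have determined what tuning can achieve for sampling per mode on a model that combines a rare diffusion path with a rare cascade of switches. In the regime of Theorem 3.2, no levels and no allocation improve the variance exponent of the classical algorithm. In the regime of Theorem 3.6, the best mean relative error decreases only like $1/\log K$. This is compatible with the central limit theorem of [10], which lets the number of particles grow for a fixed model.

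The finite-budget lower bound uses multinomial resampling, as in [10], and the condition $N_k^0>n$. We have not treated other resampling schemes, smaller populations in mode $0$, or budgets beyond the stated range. The constants and the exponent $16$ have not been optimized.

The obstruction comes from the times at which resampling takes place. Letting the levels depend on the mode removes it, by Proposition 2.3(b), and still leaves the dynamics unchanged. Importance sampling of the switches [9] and marginalization [8] are likewise outside the scope of the lower bounds.
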